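\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{algorithmic}
\newcommand{\INDSTATE}[1][1]{\STATE\hspace{#1\algorithmicindent}}

\def\e{\varepsilon}
\def\d{\delta}
\def\1{\mathbf{1}}
\def\P{\mathcal{P}}
\def\R{\mathcal{R}}
\def\Q{\mathcal{Q}}
\def\S{\mathcal{S}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\sh}{sh}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Sharp Partition Reduction and Source Tilting\\ for Lossy Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least entropy of a partition finer than a given measurable cover of a probability space. \'Smieja and Tabor reduced every such partition, with no increase of entropy, to one built from members of the cover, and deduced that finite covers have optimal partitions. We give a sharp lower bound for the entropy saved by their reduction. We then treat covers of any cardinality which have finite entropy and whose acceptable sets are closed under increasing unions. After the source is multiplied by a suitable density within $\d$ of one, such a cover has a unique optimal partition. Every other acceptable partition loses at least $(\frac13-o(1))\d^2$ nats times its distance from the optimum, measured on triples of points, and the constant $\frac13$ is best possible as $\d\to0$. It follows that the optimum exists and is unique for a Baire generic density bounded away from zero and infinity. For the unchanged source, all such covers have an optimal partition if and only if the source is purely atomic. This answers a question of \'Smieja and Tabor in the negative.
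\end{abstract}

\section{Introduction}

A lossy code divides the data space into cells and transmits the name of the cell in which the datum lies. Its cost is the entropy of this partition. In the model of M. \'Smieja and J. Tabor \cite{Sm,ST}, which extends those of A. R\'enyi \cite{Re} and E. C. Posner et al.\ \cite{Po}, the admissible error is prescribed by an arbitrary measurable cover. In this paper we strengthen the partition reduction theorem of \cite{ST}, and we ask when a best code exists if the cover is infinite.

We begin with the definitions. Throughout, $(X,\Sigma,\mu)$ is a probability space\footnote{Subprobability measures are allowed in \cite{ST}. Normalizing a nonzero measure changes all entropies by one increasing affine map.} and sets which differ by a null set are identified. A \emph{partition} is a countable family of disjoint measurable sets, called cells, whose union has full measure. Null cells are ignored. The entropy of a partition $\P$, in nats, is
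\begin{equation}
h(\mu;\P):=\sum_{P\in\P}\sh(\mu(P)),
\end{equation}
where $\sh(t):=-t\ln t$ and $\sh(0):=0$.

An \emph{error-control family} is a measurable cover $\Q$ of $X$. A measurable set is \emph{acceptable} if it lies, up to a null set, in a member of $\Q$. A partition is acceptable, written $\P\prec\Q$, if all its cells are. The entropy of $\Q$ is
\begin{equation}
H(\mu;\Q):=\inf\{h(\mu;\P):\P\prec\Q\},
\end{equation}
and an acceptable partition which attains it is \emph{optimal}. We call a partition \emph{reduced} if its cells are the sets $Q_i\setminus\bigcup_{j<i}Q_j$ for a finite or infinite sequence $Q_1,Q_2,\ldots\in\Q$.

The main theorem of \cite{ST} turns each $\P\prec\Q$ into a reduced partition $\R$ with
\begin{equation}\label{old}
h(\mu;\R)\le h(\mu;\P).
\end{equation}
A finite family has finitely many reduced partitions, so one of them is optimal. This fact is also used in ergodic theory \cite{Ro}. For finite families the greedy algorithm comes within one nat of the optimum, as shown by J. Cardinal, S. Fiorini and G. Joret \cite{CFJ}; see \cite{ST2} for the present model. For infinite families \eqref{old} does not yield an optimum. The closest existence result known to us is that of \cite{Po}, which concerns the sets of diameter at most $\e$ in a complete separable metric space. In general there is an evident obstruction.

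\begin{example}[\cite{ST}]
Take the Lebesgue measure on $(0,1)$ and let $\Q$ consist of the compact subintervals. The entropy of $\Q$ is zero. It is not attained, because $(0,1)$ is an increasing union of acceptable sets but is not acceptable itself.
\end{example}

Let us call a set \emph{almost acceptable} if it is the union of an increasing sequence of acceptable sets. We say that $\Q$ is \emph{closed} if every almost acceptable set is acceptable. Problem III.1 of \cite{ST} asks whether the entropy is attained when $\Q$ contains the union of each of its increasing sequences\footnote{In the printed statement the union runs over the whole of $\Q$. We read it as the union of the sequence, since otherwise $X\in\Q$.}. Closedness is this hypothesis, imposed on the family of all acceptable sets.

To state our results we need two standard ways of comparing partitions. The \emph{misclassification distance} is
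\begin{equation}
d(\P,\R):=1-\sup\sum\mu(P\cap R),
\end{equation}
where the supremum is over one-to-one matchings of cells $P\in\P$ with cells $R\in\R$, and the sum is over the matched pairs. Next, put $T(\P):=\bigcup_{P\in\P}P\times P\times P$ and
\begin{equation}
\rho(\P,\R):=\mu^{\otimes3}\big(T(\P)\triangle T(\R)\big).
\end{equation}
This is the probability that three independent data share a codeword under exactly one of the two codes. It is a metric on partitions, the version for triples of W. M. Rand's comparison by pairs \cite{Ra}.

Our first result has the same hypotheses as \eqref{old} and concerns the same algorithm. We show that
\begin{equation}\label{new}
h(\mu;\R)+\psi\big(d(\P,\R)\big)\le h(\mu;\P),
\end{equation}
where $\psi(t):=-t-\ln(1-t)\ge t^2/2$, and that this function is sharp (Theorem \ref{thmGain} and Example \ref{exGain}).

Our main result produces an exactly optimal partition. Let $\Q$ be closed, let $\P\prec\Q$ have finite entropy and let $\d\in(0,1)$. We construct a reduced partition $\R$ with $h(\mu;\R)\le h(\mu;\P)/(1-\d)$ and a probability measure $\nu$ with $|d\nu/d\mu-1|\le\d$, such that
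\begin{equation}\label{main}
h(\nu;\S)\ge h(\nu;\R)+\frac{\d^2}{3(1+\sqrt\d)^4}\,\rho(\S,\R)
\end{equation}
for every $\S\prec\Q$ (Theorem \ref{thmMain}). The constant depends on $\d$ alone. It is asymptotically optimal as $\d\to0$, already among finite families, and no such constant exists if $\rho$ is replaced by $d$ or by the distance on pairs (Example \ref{exSharp}).

As a consequence, a closed family of finite entropy has a unique optimal partition for a generic source with density bounded away from zero and infinity (Corollary \ref{corGeneric}). The change of the source cannot be avoided: the problem of \cite{ST} has a negative answer for every $\mu$ which is not purely atomic, even for countable closed families (Corollary \ref{corAtomic}).

Inequality \eqref{main} is a variational principle in the spirit of I. Ekeland \cite{Ek} and C. Stegall \cite{St}. We borrow the descent scheme of \cite{Ek} and the Baire category argument of \cite{DGZ}. Those principles add a small term to the function being minimized, whereas here the perturbed function must again be the entropy of a source. Lemma \ref{lemStep} is what makes this possible.

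\section{Entropy Gain of Partition Reduction}

Let $\P=\{P_j\}\prec\Q$. The reduction of \cite[Algorithm II.1]{ST} starts from $X_1:=X$. As long as $\mu(X_i)>0$, it selects an index $j(i)$ which maximizes $\mu(P_j\cap X_i)$ and a set $Q_i\in\Q$ containing $P_{j(i)}\cap X_i$, and puts
\begin{equation}
R_i:=Q_i\cap X_i,\qquad X_{i+1}:=X_i\setminus R_i.
\end{equation}
Its output is $\R=\{R_i\}$.

Here and later we use the function $\phi(t):=t+\sh(t)$. It is concave and increasing on $[0,1]$, with $\phi(0)=0$ and $\phi'(t)=\ln(1/t)$.

\begin{theorem}\label{thmGain}
For every error-control family $\Q$ and every $\P\prec\Q$, the output $\R$ is a reduced partition and satisfies \eqref{new}. Moreover, every optimal partition of finite entropy is reduced.
\end{theorem}
\begin{IEEEproof}
As in the analysis of the greedy algorithm \cite{CFJ}, we follow each cell of $\P$ while it is being used up. Put
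\begin{equation}
t_{ij}:=\mu(P_j\cap X_i),\quad m_i:=\max_j t_{ij},\quad r_i:=\mu(R_i).
\end{equation}
Then $0<m_i\le r_i$. If the procedure does not stop, then $r_i\to0$, so $t_{ij}\to0$ for each $j$. Thus in every case $\R$ is a partition, and it is reduced by construction. Telescoping gives the series of nonnegative terms
\begin{equation}\label{tele}
1+h(\mu;\P)=\sum_i\sum_j\big(\phi(t_{ij})-\phi(t_{i+1,j})\big).
\end{equation}

Fix $i$. The term with $j=j(i)$ equals $m_i+m_i\ln(1/m_i)$. Any other term is at least $\mu(P_j\cap R_i)\ln(1/m_i)$, since $\phi'\ge\ln(1/m_i)$ on $(0,m_i]$. Hence the inner sum in \eqref{tele} is at least
\begin{equation}
m_i+r_i\ln\frac1{m_i}=m_i+\sh(r_i)+r_i\ln\frac{r_i}{m_i}.
\end{equation}
Let $M:=\sum_i m_i\in(0,1]$. By Jensen's inequality, $\sum_i r_i\ln(r_i/m_i)\ge-\ln M$. Therefore
\begin{equation}\label{gainM}
h(\mu;\P)\ge h(\mu;\R)+\psi(1-M).
\end{equation}
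The indices $j(i)$ are distinct, so matching $R_i$ with $P_{j(i)}$ shows that $d(\P,\R)\le1-M$. Since $\psi$ is increasing, \eqref{new} follows.

If $\P$ is optimal and has finite entropy, then \eqref{gainM} forces $M=1$. Thus $R_i\subset P_{j(i)}$ for all $i$, with distinct $j(i)$, and so $\P=\R$.
\end{IEEEproof}

In particular, an acceptable partition whose entropy is within $\e$ of $H(\mu;\Q)<\infty$ lies at distance $d\le\sqrt{2\e}$ from a reduced one. The next example shows that no continuous function which exceeds $\psi$ somewhere on $(0,1)$ can replace it in Theorem \ref{thmGain}.

\begin{example}\label{exGain}
Fix $\theta>1$ and put $m_i:=N^{-\theta}(N-i+1)^{\theta-1}$. On $X=\{(i,j):1\le i\le j\le N\}$ give mass $m_i$ to $(i,i)$ and mass $m_i-m_{i+1}$ to each $(i,j)$ with $j>i$. Let $\P$ consist of the columns ($j$ fixed), each of which has mass $1/N$. Let $Q_i$ be the union of the $i$-th row and the $i$-th column.

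Once the first $i-1$ rows are removed, all nonempty columns have mass $m_i$. So the reduction may choose $Q_1,\ldots,Q_N$ in this order, and then $\R$ consists of the rows. Their masses are $(k/N)^\theta-((k-1)/N)^\theta$ for $k=1,\ldots,N$. The heaviest point of each row is on the diagonal, so $d(\P,\R)=1-\sum_i m_i\to1-1/\theta$ as $N\to\infty$. At the same time $h(\mu;\P)-h(\mu;\R)$ tends to
\begin{equation}
\int_0^1\theta u^{\theta-1}\ln(\theta u^{\theta-1})\,du=\psi(1-1/\theta).
\end{equation}
\end{example}

\section{Algorithm for Source Tilting}

In this section we prove \eqref{main}. The algorithm tilts the source towards the heavy cells of the current partition and then looks for a better partition for the tilted source. We show that a fixed potential pays for every move, which forces convergence without any compactness assumption.

We start with the notation. Fix $\d\in(0,1)$ and put
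\begin{equation}
a:=\frac{\d}{1+\sqrt\d},\quad b:=a\sqrt\d,\quad
\kappa:=\frac{\d^2}{3(1+\sqrt\d)^4}.
\end{equation}
Thus $b<a$ and $a+b=\d$. From now on the cells of a partition are listed by nonincreasing $\mu$-measure. Ties are broken arbitrarily, and finite lists are padded with empty sets.

Given such a list $\R=(R_i)$ with $r_i:=\mu(R_i)$, we define functions $r$ and $v$ by
\begin{equation}
r:=r_i,\quad v:=\sum_{k>i}r_k-\sum_{k<i}r_k\quad\text{on }R_i.
\end{equation}
The \emph{tilted source} $\nu_\R$ has density $g_\R/Z_\R$ with respect to $\mu$, where
\begin{equation}
g_\R:=1+av+br^2,\qquad Z_\R:=\int g_\R\,d\mu.
\end{equation}
Since $|v|\le1-r$ and $\int v\,d\mu=0$, we have
\begin{equation}\label{gBounds}
1-a\le g_\R\le1+a,\qquad 1\le Z_\R\le1+b.
\end{equation}
As $(1-a)/(1+b)\ge1-\d$, it follows that
\begin{equation}\label{close}
|d\nu_\R/d\mu-1|\le\d.
\end{equation}
The metric $\rho$ is always computed with respect to $\mu$.

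The input of the algorithm is a partition $\P\prec\Q$ with $h(\mu;\P)<\infty$.

\smallskip\hrule\smallskip
\textbf{Algorithm III.1.}\smallskip\hrule\smallskip
\begin{flushleft}
\begin{algorithmic}
\STATE {\bf initialization}
\INDSTATE $\P^0:=\P$
\FOR{$n=0,1,2,\ldots$}
\STATE $\nu_n:=\nu_{\P^n}$
\STATE $J_n(\S):=h(\nu_n;\S)-\kappa\rho(\S,\P^n)$ \textit{for} $\S\prec\Q$
\STATE \textit{Choose} $\P^{n+1}\prec\Q$ \textit{with}
\INDSTATE $J_n(\P^{n+1})\le\min\{J_n(\P^n),\ \inf J_n+2^{-n}\}$
\ENDFOR
\end{algorithmic}
\end{flushleft}\smallskip\hrule\smallskip

The choice is always possible, because $J_n\ge-\kappa$. This is a limiting construction, and we make no claim about its running time. Its analysis uses three elementary facts.

\begin{observation}\label{obs}
\mbox{}
\begin{enumerate}
\item[(a)] If $\nu\le L\mu$ is a probability measure, then $h(\nu;\S)\le L\,h(\mu;\S)$ for every partition $\S$.
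\item[(b)] If the sets $A_n$ are acceptable and $\mu(A_n\triangle A)\to0$, then $A$ is almost acceptable.
\item[(c)] If $H(\mu;\Q)<\infty$ and all cells of a partition $\R$ are almost acceptable, then $H(\mu;\Q)\le h(\mu;\R)$.
\end{enumerate}
\end{observation}
\begin{IEEEproof}
(a) Gibbs' inequality gives $h(\nu;\S)\le\sum_{S\in\S}\nu(S)\ln(1/\mu(S))$.

(b) Pass to a subsequence with $\sum_n\mu(A_n\triangle A)<\infty$. By the Borel--Cantelli lemma, $A=\bigcup_k\bigcap_{n\ge k}A_n$.

(c) For each $k$ choose acceptable sets $A_{ki}\subset R_i$, $i\le k$, so close to $R_i$ that $\sum_{i\le k}\sh(\mu(A_{ki}))\le h(\mu;\R)+1/k$ and that $E_k:=X\setminus\bigcup_iA_{ki}$ satisfies $\mu(E_k)\to0$. Divide $E_k$ by a fixed acceptable partition $\{P_j\}$ of finite entropy. This adds $\sum_j\sh(\mu(P_j\cap E_k))$ to the entropy. The terms are dominated by the summable sequence $\phi(\mu(P_j))$, so the sum tends to zero.
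\end{IEEEproof}

By \eqref{close} and part (a), finiteness of entropy means the same for $\mu$ and for every tilted source. In particular all $\P^n$ have finite entropy.

We now define the potential. For a partition $\S$ of finite entropy let $s(x)$ be the $\mu$-measure of the cell containing $x$, and put
\begin{align}
c(\S)&:=\mu^{\otimes3}(T(\S))=\int s^2\,d\mu,\\
G(\S)&:=\frac12\iint|\ln s(x)-\ln s(y)|\,d\mu(x)\,d\mu(y),\\
\Phi(\S)&:=h(\mu;\S)-aG(\S)+\Big(\frac b2-K\Big)(1-c(\S)),
\end{align}
where $K\in(0,b/6)$ is given by
\begin{equation}\label{defK}
\frac1{3K}=\frac{1+a}{a^2}+\frac2b.
\end{equation}
The triangle inequality gives $0\le G(\S)\le h(\mu;\S)$, and $1-s^2\le-2\ln s$ gives $0\le1-c(\S)\le2h(\mu;\S)$. Hence
\begin{equation}\label{PhiBounds}
(1-a)\,h(\mu;\S)\le\Phi(\S)\le(1+b)\,h(\mu;\S).
\end{equation}

The following lemma governs one iteration. It does not involve $\Q$.

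\begin{lemma}\label{lemStep}
If $\R$ and $\S$ are partitions of finite entropy, then
\begin{multline}\label{step}
Z_\R\big(h(\nu_\R;\S)-h(\nu_\R;\R)\big)\\
\ge\Phi(\S)-\Phi(\R)+K\rho(\S,\R).
\end{multline}
\end{lemma}
\begin{IEEEproof}
Write $g=g_\R$ and $Z=Z_\R$. Let $\bar g(x)$ be the $\mu$-average of $g$ over the cell of $\S$ containing $x$. The cells of $\S$ and $\R$ which contain $x$ have $\nu_\R$-measures $s(x)\bar g(x)/Z$ and $r(x)g(x)/Z$. So the left side of \eqref{step} equals $I_1+I_2$, where
\begin{equation}
I_1:=\int g\ln\frac rs\,d\mu,\qquad I_2:=\int g\ln\frac g{\bar g}\,d\mu.
\end{equation}
Both integrals converge absolutely, by \eqref{gBounds} and the finiteness of the entropies.

To estimate $I_1$ we take the three summands of $g$ in turn. First,
\begin{equation}
\int\ln\frac rs\,d\mu=h(\mu;\S)-h(\mu;\R).
\end{equation}
Next, for every integrable $f$,
\begin{align}
\int vf\,d\mu&=\sum_{i<k}\int_{R_i}\!\int_{R_k}(f(x)-f(y))\,d\mu(y)\,d\mu(x)\nonumber\\
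&\le\frac12\iint|f(x)-f(y)|\,d\mu(x)\,d\mu(y).
\end{align}
Equality holds for $f=\ln r$, which is constant on each $R_i$ and nonincreasing in $i$. Therefore
\begin{equation}
\int v\ln\frac rs\,d\mu\ge G(\R)-G(\S).
\end{equation}
Finally, $\ln(r/s)\ge1-s/r$ implies
\begin{equation}
r^2\ln\frac rs\ge\frac{r^2-s^2}2+\frac{(r-s)^2}2.
\end{equation}
Adding these with weights $1$, $a$ and $b$, we obtain
\begin{multline}\label{I1}
I_1\ge\Phi(\S)-\Phi(\R)-K\big(c(\S)-c(\R)\big)\\
+\frac b2\int(r-s)^2\,d\mu.
\end{multline}

To estimate $I_2$ we use the probability measure
\begin{equation}
\pi:=\sum_{S\in\S}\frac{\mu|_S\otimes\mu|_S}{\mu(S)}
\end{equation}
on $X\times X$. Both its marginals are $\mu$, and $s(x)=s(y)$ for $\pi$-almost all $(x,y)$. Let $D$ be the set of pairs whose points lie in different cells of $\R$, and let $m(x,y):=(r(x)+r(y))/2$. If $x\in R_i$, $y\in R_k$ and $i<k$, then $v(x)-v(y)\ge r_i+r_k$ and $r(x)\ge r(y)$. Hence $|g(x)-g(y)|\ge2a\,m(x,y)$ on $D$.

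The second derivative of $t\ln t$ is at least $1/(1+a)$ on $(0,1+a]$, and $\int(g-\bar g)\,d\mu=0$. Taylor's formula gives
\begin{align}
I_2&\ge\frac1{2(1+a)}\int(g-\bar g)^2\,d\mu\nonumber\\
&=\frac1{4(1+a)}\int(g(x)-g(y))^2\,d\pi\nonumber\\
&\ge\frac{a^2}{1+a}\int_Dm^2\,d\pi.
\end{align}
By convexity, $\int(r-s)^2d\mu\ge\int(m-s)^2d\pi$. By \eqref{defK} and the Cauchy--Schwarz inequality,
\begin{equation}
\frac{a^2}{1+a}\,m^2+\frac b2\,(s-m)^2\ge3Ks^2.
\end{equation}
Consequently,
\begin{equation}\label{I2}
I_2+\frac b2\int(r-s)^2\,d\mu\ge3K\int_Ds^2\,d\pi.
\end{equation}

The last integral is the $\mu^{\otimes3}$-measure of the set of triples $(x,y,z)\in T(\S)$ with $(x,y)\in D$. A triple outside $T(\R)$ has at least two of its three pairs in $D$. By symmetry,
\begin{align}
3\int_Ds^2\,d\pi&\ge2\mu^{\otimes3}\big(T(\S)\setminus T(\R)\big)\nonumber\\
&=\rho(\S,\R)+c(\S)-c(\R).\label{triples}
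\end{align}
Now \eqref{step} follows from \eqref{I1}, \eqref{I2} and \eqref{triples}.
\end{IEEEproof}

We also need to pass to the limit in a sequence of partitions.

\begin{lemma}\label{lemLimit}
Let $\S^n=(S^n_i)_i$ be partitions with $h(\mu;\S^n)\le C<\infty$ for all $n$.
\begin{enumerate}
\item[(a)] Along a subsequence, $\1_{S^n_i}\to f_i$ weakly in $L^2(\mu)$ for every $i$, where $f_i\ge0$ and $\sum_if_i=1$.
\item[(b)] If $(\S^n)$ is a Cauchy sequence for $\rho$, then it converges to a partition $\R=(R_i)$, and along the above subsequence $\mu(S^n_i\triangle R_i)\to0$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Weak compactness and the diagonal argument give limits $f_i\ge0$ with $\sum_if_i\le1$. Since $\mu(S^n_i)\le1/i$, we have $\sum_{i>k}\mu(S^n_i)\le C/\ln k$ for $k\ge2$. Thus $\int\sum_{i\le k}f_i\,d\mu\ge1-C/\ln k$, and so $\sum_if_i=1$.

(b) We have
\begin{multline}\label{rhoSum}
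\rho(\S^n,\S^l)=\sum_i\mu(S^n_i)^3+\sum_j\mu(S^l_j)^3\\
-2\sum_{i,j}\mu(S^n_i\cap S^l_j)^3.
\end{multline}
The terms of these sums are dominated by the summable families $i^{-3}$, $j^{-3}$ and $\max(i,j)^{-3}$. Let $l\to\infty$ and then $n\to\infty$ along the subsequence. With $q_{ij}:=\int f_if_j\,d\mu$, so that $\int f_i\,d\mu=\sum_jq_{ij}$, we get
\begin{equation}
\sum_i\Big(\sum_jq_{ij}\Big)^3=\sum_{i,j}q_{ij}^3.
\end{equation}
Hence for each $i$ at most one $q_{ij}$ is nonzero. Since $q_{ii}>0$ unless $f_i=0$, we have $f_if_j=0$ for $i\ne j$. As $\sum_if_i=1$, there is a partition $\R=(R_i)$ with $f_i=\1_{R_i}$. Weak convergence now gives
\begin{equation}
\mu(S^n_i\triangle R_i)=\mu(S^n_i)+\mu(R_i)-2\mu(S^n_i\cap R_i)\to0.
\end{equation}
Formula \eqref{rhoSum}, with $\R$ in place of $\S^l$, shows that $\rho(\S^n,\R)\to0$ along the subsequence. The Cauchy property extends this to the whole sequence.
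\end{IEEEproof}

The outcome of Algorithm III.1 is described by two theorems. The first says that it converges and the second that its limit is optimal for the limiting source.

\begin{theorem}\label{thmConv}
Let $\Q$ be an error-control family, let $\P\prec\Q$ have finite entropy and let $\d\in(0,1)$. The partitions $\P^n$ of Algorithm III.1 converge in $\rho$ to a partition $\R$ with almost acceptable cells, and
\begin{equation}\label{cost}
h(\mu;\R)\le\sup_nh(\mu;\P^n)\le\frac{h(\mu;\P)}{1-\d}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $t:=\sqrt\d$. From \eqref{defK} we compute
\begin{equation}
\frac{1+b}{3K}=\frac{(1+3t+t^2)(1+t+t^3)}{\d^2}<\frac{(1+t)^4}{\d^2}=\frac1{3\kappa},
\end{equation}
as the numerators differ by $2t^2+2t^3-2t^4-t^5>0$. Thus $\gamma:=K-(1+b)\kappa$ is positive.

The condition $J_n(\P^{n+1})\le J_n(\P^n)$ means that
\begin{equation}
h(\nu_n;\P^{n+1})-h(\nu_n;\P^n)\le\kappa\rho(\P^{n+1},\P^n).
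\end{equation}
By Lemma \ref{lemStep} and \eqref{gBounds},
\begin{equation}
\Phi(\P^{n+1})+\gamma\rho(\P^{n+1},\P^n)\le\Phi(\P^n).
\end{equation}
Since $\Phi\ge0$, the series $\sum_n\rho(\P^{n+1},\P^n)$ converges, so $(\P^n)$ is a Cauchy sequence. Moreover $\Phi(\P^n)\le\Phi(\P)$, which together with \eqref{PhiBounds} gives the second inequality in \eqref{cost}. Lemma \ref{lemLimit} provides the limit $\R$. Its cells are almost acceptable by Observation \ref{obs}(b), and Fatou's lemma gives the first inequality in \eqref{cost}.
\end{IEEEproof}

\begin{theorem}\label{thmMain}
Under the assumptions of Theorem \ref{thmConv}, the cells of $\R$ can be listed so that $\nu:=\nu_\R$ satisfies $|d\nu/d\mu-1|\le\d$, $h(\nu;\R)=H(\nu;\Q)$ and
\begin{equation}\label{growth}
h(\nu;\S)\ge h(\nu;\R)+\kappa\rho(\S,\R)\quad\text{for all }\S\prec\Q.
\end{equation}
If $\Q$ is closed, then $\R$ is reduced and is the unique optimal partition for $\nu$.
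\end{theorem}
\begin{IEEEproof}
Take the subsequence and the listing $(R_i)$ given by Lemma \ref{lemLimit} for $(\P^n)$. The bound on the density is \eqref{close}. On $P^n_i$ the function $g_{\P^n}$ has the value
\begin{equation}
1+a\Big(1-\mu(P^n_i)-2\sum_{k<i}\mu(P^n_k)\Big)+b\,\mu(P^n_i)^2,
\end{equation}
which tends along the subsequence to the value of $g_\R$ on $R_i$. Since $\mu(P^n_i\triangle R_i)\to0$ for each $i$, we get $g_{\P^n}\to g_\R$ in measure. By \eqref{gBounds}, $\nu_n\to\nu$ in total variation.

We apply Lemma \ref{lemLimit} again, to the partitions $\P^{n+1}$ with $n$ in this subsequence. They also tend to $\R$. So along a further subsequence their cells converge in measure to the cells of $\R$, taken in some order. By Fatou's lemma,
\begin{equation}\label{lsc}
h(\nu;\R)\le\liminf h(\nu_n;\P^{n+1}).
\end{equation}

Let $\S=(S_j)\prec\Q$. We may assume that it has finite entropy. Since $\nu_n\le2\mu$, we have $\sh(\nu_n(S_j))\le2\phi(\mu(S_j))$, and dominated convergence gives $h(\nu_n;\S)\to h(\nu;\S)$. By the choice of $\P^{n+1}$,
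\begin{multline}
h(\nu_n;\P^{n+1})-\kappa\rho(\P^{n+1},\P^n)\\
\le h(\nu_n;\S)-\kappa\rho(\S,\P^n)+2^{-n}.
\end{multline}
Passing to the limit and using \eqref{lsc}, we obtain \eqref{growth}. In particular $h(\nu;\R)\le H(\nu;\Q)$. The reverse inequality is Observation \ref{obs}(c), applied to $\nu$.

If $\Q$ is closed, then $\R\prec\Q$, so $\R$ is optimal for $\nu$. It is the only optimal partition by \eqref{growth}, and it is reduced by Theorem \ref{thmGain}, applied to $\nu$.
\end{IEEEproof}

\section{Concluding Remarks}

We first deduce from Theorem \ref{thmMain} that attainment is the typical case. Let $\M(\mu)$ be the set of probability measures whose density with respect to $\mu$ is bounded away from zero and infinity. With the distance $\|\ln(d\nu/d\nu')\|_\infty$ it is a complete metric space.

\begin{corollary}\label{corGeneric}
Let $H(\mu;\Q)<\infty$.
\begin{enumerate}
\item[(a)] If $\Q$ is closed, then for every $\nu$ in a dense $G_\delta$ subset of $\M(\mu)$ there is exactly one optimal partition. It is reduced, and every minimizing sequence converges to it in $\rho$.
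\item[(b)] If $\Q$ is not closed, then there is a set $A$ of positive measure such that $H(\nu;\Q)$ is attained for no $\nu\in\M(\mu(\cdot\,|A))$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) By Observation \ref{obs}(a), $H(\nu;\Q)$ is finite on $\M(\mu)$. Put
\begin{equation}
W(\nu,\eta):=\{\S\prec\Q:h(\nu;\S)<H(\nu;\Q)+\eta\}.
\end{equation}
Let $U_k$ be the set of $\nu\in\M(\mu)$ such that $W(\nu,\eta)$ has $\rho$-diameter less than $1/k$ for some $\eta>0$.

If $\nu'$ is within distance $\theta$ of $\nu$ and $\S\in W(\nu',\eta/2)$, then Observation \ref{obs}(a) gives
\begin{equation}
h(\nu;\S)\le e^\theta\big(e^\theta H(\nu;\Q)+\eta/2\big).
\end{equation}
So $W(\nu',\eta/2)\subset W(\nu,\eta)$ for small $\theta$, and $U_k$ is open.

Now apply Theorem \ref{thmMain} with any $\mu'\in\M(\mu)$ in place of $\mu$. It yields $\nu$ within distance $-\ln(1-\d)$ of $\mu'$. The metrics $\rho$ defined by $\mu$ and by $\mu'$ agree up to constant factors, so \eqref{growth} shows that $\nu\in\bigcap_kU_k$. Hence $\bigcap_kU_k$ is a dense $G_\delta$ set.

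For $\nu$ in this set, every minimizing sequence is Cauchy and eventually has bounded entropy. By Lemma \ref{lemLimit} it converges. The limit is acceptable by Observation \ref{obs}(b) and closedness, optimal by Fatou's lemma, and reduced by Theorem \ref{thmGain}. Two optimal partitions lie in every $W(\nu,\eta)$, so they coincide.

(b) Let $A$ be almost acceptable but not acceptable. Then $\mu(A)>0$. For $\nu\in\M(\mu(\cdot\,|A))$, parts (a) and (c) of Observation \ref{obs} give $H(\nu;\Q)\le h(\nu;\{A\})=0$. An optimal partition would have a cell of full $\nu$-measure. Then $\mu(A\setminus Q)=0$ for some $Q\in\Q$, a contradiction.
\end{IEEEproof}

Next we turn to the unchanged source and to the problem posed in \cite{ST}.

\begin{corollary}\label{corAtomic}
\mbox{}
\begin{enumerate}
\item[(a)] Let $\Q$ be closed and $H(\mu;\Q)<\infty$. If $\mu$ is purely atomic, or if $\Q$ is totally bounded for the distance $\mu(A\triangle B)$, then $H(\mu;\Q)$ is attained on a reduced partition.
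\item[(b)] If $\mu$ is not purely atomic, then there is a countable closed family $\Q$ whose entropy is finite and not attained. Every increasing sequence in $\Q$ is constant, so $\Q$ also satisfies the hypothesis of \cite[Problem III.1]{ST}.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) Apply Lemma \ref{lemLimit}(a) to a minimizing sequence $(\S^n)$ and put $p_i:=\int f_i\,d\mu$. This sequence is nonincreasing, and $\sum_i\sh(p_i)\le H(\mu;\Q)$ by Fatou's lemma. We discard the indices with $p_i=0$.

Each $f_i$ vanishes outside a limit in measure of acceptable sets. Indeed, in the atomic case the indicators $\1_{S^n_i}$ converge on every atom, hence in measure. In the totally bounded case we enclose each $S^n_i$ in a member of $\Q$ and take a subsequence along which these members converge in measure. By Observation \ref{obs}(b) and closedness, $f_i$ vanishes outside some $Q_i\in\Q$.

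As in \cite[Proposition II.2]{Sm}, we put $R_i:=Q_i\setminus\bigcup_{j<i}Q_j$. These sets form a partition $\R$, because $\sum_if_i=1$. On $R_i$ we have $f_j=0$ for $j<i$, and so $\ln(1/p_i)\le\sum_jf_j\ln(1/p_j)$ there. By Gibbs' inequality,
\begin{equation}
h(\mu;\R)\le\sum_i\mu(R_i)\ln\frac1{p_i}\le\sum_j\sh(p_j)\le H(\mu;\Q).
\end{equation}

(b) Let $Y$ be the atomless part of $X$ and $w:=\mu(Y)>0$, where we take $Y=X$ if $w=1$. Choose sets $B_1,B_2,\ldots\subset Y$ which are independent under $\mu(\cdot\,|Y)$ and satisfy
\begin{equation}
\mu(B_n|Y)=\frac23-\frac1{6n}.
\end{equation}
Let $\Q$ consist of all $B_n$, all $Y\setminus B_n$, and $X\setminus Y$ if it is nonempty. No member of $\Q$ contains another.

The intersection of $k\ge2$ different members has measure at most $(2/3)^k$. So a set of positive measure lies in only finitely many members. Given an increasing sequence of acceptable sets, some member therefore contains infinitely many of its terms, and hence its union. Thus $\Q$ is closed.

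Let $\S\prec\Q$. Each cell lies in $Y$ or in $X\setminus Y$, so
\begin{equation}
h(\mu;\S)\ge\sh(w)+\sh(1-w)+w\,h(\mu(\cdot\,|Y);\S).
\end{equation}
The largest conditional measure $u$ of a cell is less than $2/3$. The last entropy is at least $\ln2$ if $u\le1/2$, and at least $\sh(u)+\sh(1-u)$ if $u>1/2$. In both cases
\begin{equation}
h(\mu;\S)>\sh(w)+\sh(1-w)+w\big(\sh(\tfrac23)+\sh(\tfrac13)\big).
\end{equation}
The entropies of the partitions $\{B_n,Y\setminus B_n,X\setminus Y\}$ tend to the right side. Hence it equals $H(\mu;\Q)$ and is not attained.
\end{IEEEproof}

It remains to show that \eqref{main} is sharp. The following bound applies to every possible choice of the perturbed source.

\begin{example}\label{exSharp}
Let $\mu$ be uniform on $2N$ points, $N\ge2$, and let $\Q$ consist of all two-point sets. Suppose that a probability measure $\nu$ with $|d\nu/d\mu-1|\le\d$ and a partition $\R\prec\Q$ satisfy \eqref{growth} with some constant $\kappa'>0$ in place of $\kappa$.

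Merging two singletons lowers the entropy, so $\R$ consists of $N$ pairs. Their $\nu$-measures lie in $[\frac{1-\d}N,\frac{1+\d}N]$. Two of these measures, $u$ and $u'$, therefore differ by at most $\frac{2\d}{N(N-1)}$. Exchange one point between the two corresponding cells and call the result $\S$. Since $\sh$ is concave and $|\sh''|\le N/(1-\d)$ on the above interval,
\begin{align}
h(\nu;\S)-h(\nu;\R)&\le2\sh\Big(\frac{u+u'}2\Big)-\sh(u)-\sh(u')\nonumber\\
&\le\frac{\d^2}{(1-\d)N(N-1)^2}.\label{swap}
\end{align}
The set $T(\S)\triangle T(\R)$ consists of $24$ triples, so $\rho(\S,\R)=3/N^3$.

Let $\kappa^*(\d)$ be the supremum of the constants which can be achieved in \eqref{growth} for all closed families of finite entropy. Letting $N\to\infty$ and using Theorem \ref{thmMain}, we get
\begin{equation}\label{kappaStar}
\frac{\d^2}{3(1+\sqrt\d)^4}\le\kappa^*(\d)\le\frac{\d^2}{3(1-\d)}.
\end{equation}
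Thus $\kappa^*(\d)/\d^2\to1/3$ as $\d\to0$.

In the same example $d(\S,\R)=1/N$, and the analogue of $\rho$ for pairs equals $2/N^2$. The bound \eqref{swap} is of order $N^{-3}$. So neither of these distances admits a positive constant depending only on $\d$.
\end{example}

Two questions remain open.

\begin{problem}
What is the exact value of $\kappa^*(\d)$ for a fixed $\d$? Which closed families of finite entropy have an optimal partition for every $\nu\in\M(\mu)$?
\end{problem}

\end{document}
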